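\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\baselineskip=15pt

\title[Limit values of partially observable Markov games]
{Limit Values of Finite Partially Observable Markov Games with General Utility: a Trichotomy under a Doeblin Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finite zero-sum Markov games with a hidden state, private observations and a continuous, strictly increasing utility $U$ of the normalized discounted reward. The reward may depend on a fixed unobserved parameter, and at each stage the hidden state is reset with a fixed positive probability. We determine the utilities for which the value must converge as the discount factor tends to one. If resets are announced at once, it converges for every $U$. If they are announced with a finite positive delay, it converges in all such games if and only if $U$ is convex or concave. If they are never announced, then for every $U$, even a linear one, it fails to converge in some game. The last statement follows from an exact simulation of an arbitrary finite game with signals by one in which all transition probabilities of the hidden state are positive.
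\end{abstract}

\maketitle

\section{Introduction}

This paper is about the long-run behaviour of a zero-sum game on a finite controlled Markov chain whose state is hidden. Each player has his own observations and need not see the actions of the other. Player 1 maximizes, and player 2 minimizes, the expected utility of the normalized discounted reward. The reward may also depend on a parameter which is drawn once and never observed. We impose a Doeblin condition: at every stage, with a fixed probability, the hidden state is \emph{reset}, that is, redrawn from a fixed law. We ask for which utility functions this condition forces the value to converge as the discount factor tends to one.

Control problems with a general utility function were solved in \cite{BR14} under complete observation and in \cite{BR17} under partial observation. Bhabak and Saha \cite{BS} treated partially observable zero-sum games with common observations and a fixed discount factor. Their infinite horizon results are for concave and for convex utilities. Most work on the long run concerns the risk-neutral criterion. Finite games with an observed state have a limit value \cite{BK}, and the irreducible case goes back to \cite{Gil,HK}. For games with incomplete information see \cite{MZ,MSZ,GR,Z21}. Ziliotto \cite{Z16} showed that the limit can fail to exist when the state is hidden. His example has absorbing states, so it is natural to expect that ergodicity restores convergence. Results in this direction are known when observations and actions are public, see \cite{Saha} for the average payoff and \cite{CLSZ} for the uniform value and its approximation under a Doeblin condition. Nonlinear functions of the average reward appear in the theory of weak approachability, see \cite{Vie} for full monitoring and \cite{PQ} for partial monitoring under a compatibility condition. We know of no earlier work that settles the question for ergodic games with general private observations, even for linear utility.

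The answer, given in Theorem \ref{main}, depends on when the players learn that a reset has taken place. Let $U$ be continuous and strictly increasing.
\begin{itemize}
\item If resets are announced immediately, the limit exists in every game.
\item If they are announced with a delay of one stage, or any longer finite delay, the limit exists in every game exactly when $U$ is convex or concave. These are the two classes singled out in \cite{BR17,BS}.
\item If they are not announced, there is always a game without a limit.
\end{itemize}
Behind the last item is a stronger fact, Theorem \ref{exact}. After an explicit change of the discount factor, the values of any finite risk-neutral game with signals coincide, for discount factors near one, with those of an irreducible game satisfying the Doeblin condition. Thus, with private observations, these ergodicity assumptions do not restrict the asymptotic behaviour of the value at all.

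The negative results rest on one device. The simulated state is split into two shares, as in secret sharing \cite{Sha}, and the players hand their shares back at every stage, so that a reset destroys nothing. The difficulty is to make them do so truthfully. Each player also deposits a secret which his opponent is paid to guess, and a false report discloses this secret unless the record has just been erased. The player cannot tell whether it has, so a single lie causes a lasting loss.

Section 2 contains the model and the main theorem. Sections 3, 4 and 5 treat unannounced resets, delayed announcements and immediate announcements, in this order.

\section{Zero-Sum Game Model}

A game is given by a tuple
\[
(Y,X^1,X^2,A,B,Q,Q_0,\Theta,p,C),
\]
in which all sets are finite. We write $P(\cdot)$ for the set of probability measures on a space.
\begin{itemize}
\item $Y$ is the set of hidden states, and $Q_0\in P(Y)$ is the law of the initial state.
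\item $X^1$ and $X^2$ are the observation sets, and $A$ and $B$ the action sets, of players 1 and 2.
\item $Q(y',x^1,x^2\,|\,y,a,b)$ is the joint law of the next state and the next observations.
\item $p\in P(\Theta)$ is the law of an unobserved parameter $\theta$, which is independent of the play.
\item $C:\Theta\times\mathbb K\to\R$, where $\mathbb K=Y\times A\times B$, is the amount paid by player 2 to player 1 at one stage.
\end{itemize}

\begin{assumption}\label{doeblin}
We are given $\eta\in(0,1)$, $\nu\in P(Y)$ and transition kernels $R$, $Q'$ such that
\[
Q(y',x^1,x^2|y,a,b)=\eta\,\nu(y')R(x^1,x^2|y,a,b)+(1-\eta)\,Q'(y',x^1,x^2|y,a,b).
\]
\end{assumption}

When $R$ does not depend on $(y,a,b)$, this is the classical Doeblin condition for the joint chain of states and observations. Our counterexamples are of this special form, while the positive results hold for every $R$.

Fix a \emph{delay} $d\in\{0,1,2,\dots,\infty\}$, and let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $\eta$. Stage $n\ge0$ is played as follows.
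\begin{itemize}
\item The players simultaneously choose actions $A_n$ and $B_n$. The reward is $C(\theta,Y_n,A_n,B_n)$.
\item The triple $(Y_{n+1},X^1_{n+1},X^2_{n+1})$ is drawn from $\nu\otimes R$ if $\xi_{n+1}=1$, and from $Q'$ otherwise. In the first case we say that there is a reset at time $n+1$.
\item Player $i$ is told $X^i_{n+1}$. If $n+1>d$, both players are also told $\xi_{n+1-d}$.
\end{itemize}

\begin{definition}
A pure policy of a player assigns an action to each finite history of his own actions, his own observations and the announcements. A policy is a probability measure on pure policies. Policies of players 1 and 2 are denoted by $\pi$ and $\sigma$.
\end{definition}

By Kuhn's theorem, policies are equivalent to behaviour policies. For $\beta\in(0,1)$ and a continuous function $U:\R\to\R$, the criterion is
\begin{equation}\label{crit}
\E^{\pi\sigma}\Big[U\Big((1-\beta)\sum_{n\ge0}\beta^nC(\theta,Y_n,A_n,B_n)\Big)\Big].
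\end{equation}
Let $\Delta=P(\mathbb K)\subset\R^{\mathbb K}$, with the Euclidean norm $|\cdot|$. Let $\mathbf e_n\in\Delta$ be the point mass at $(Y_n,A_n,B_n)$, and put
\[
\Lambda_\beta=(1-\beta)\sum_{n\ge0}\beta^n\mathbf e_n,\qquad
\Phi_U(f)=\sum_{\theta}p(\theta)\,U\big(C(\theta,\cdot)\cdot f\big),\quad f\in\Delta .
\]
Then \eqref{crit} equals $\E^{\pi\sigma}\Phi_U(\Lambda_\beta)$.

It is convenient to allow any continuous $\Phi:\Delta\to\R$ in place of $\Phi_U$. The payoff $\E\Phi(\Lambda_\beta)$ is continuous on the product of the compact sets of pure policies. By the minimax theorem \cite{Fan}, the game has a value $V_\beta(\Phi)$ and both players have optimal policies. We denote by $\omega$ a continuous, concave, nondecreasing modulus of continuity of $\Phi$, with $\omega(0)=0$.

\begin{theorem}\label{main}
Let $U:\R\to\R$ be continuous and strictly increasing, and consider finite games satisfying Assumption \ref{doeblin}.
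\begin{itemize}
\item[(a)] If $d=\infty$, there is such a game in which $V_\beta(\Phi_U)$ has no limit as $\beta\uparrow1$. If $U$ has a finite positive derivative at some point, $\Theta$ can be taken to be a singleton.
\item[(b)] If $1\le d<\infty$, then $V_\beta(\Phi_U)$ converges in every such game if and only if $U$ is convex or concave.
\item[(c)] If $d=0$, then $V_\beta(\Phi_U)$ converges in every such game.
\end{itemize}
\end{theorem}

The following lemma reduces the negative statements to linear and quadratic criteria.

\begin{lemma}\label{cone}
Let $U$ be continuous and strictly increasing, and suppose that $V_\beta(\Phi)$ has no limit as $\beta\uparrow1$. In each of the following cases one can choose $(\Theta,p,C)$, keeping the other data, so that $V_\beta(\Phi_U)$ has no limit.
\begin{itemize}
\item[(a)] $\Phi$ is affine. If $U$ has a finite positive derivative at some point, a singleton $\Theta$ suffices.
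\item[(b)] $\Phi$ is a quadratic polynomial, and $U$ is neither convex nor concave.
\end{itemize}
\end{lemma}

\begin{proof}
The set of criteria for which the values converge is closed under uniform limits and under $\Phi\mapsto a\Phi+b$ with $a\ge0$. So it suffices to show that $\Phi$ lies in the uniform closure $\mathcal C$ of the functions $b+\sum_ja_jU\circ\ell_j$, where the sum is finite, $a_j\ge0$ and the $\ell_j$ are affine on $\Delta$. Note that $\mathcal C$ is a convex cone.

Let $W$ be the convolution of $U$ with a smooth probability density of compact support. Riemann sums show that $W\circ\ell\in\mathcal C$ for affine $\ell$. As $h\downarrow0$,
\begin{gather*}
\frac{W(x+h\ell)-W(x)}{h}\to W'(x)\,\ell,\\
\frac{W(x+h\ell)+W(x-h\ell)-2W(x)}{h^2}\to W''(x)\,\ell^2,
\end{gather*}
uniformly on $\Delta$. Since $W'(x)>0$ for some $x$, the cone contains all affine functions. If $0<U'(x)<\infty$, the first limit can be taken with $U$ in place of $W$, and then only one value of $\theta$ is used. This proves (a).

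In case (b), if the density has small enough support, $W$ is neither convex nor concave. Then $W''$ takes both signs, so $\pm\ell^2\in\mathcal C$ for every affine $\ell$. Every quadratic polynomial is a sum of such terms and an affine function.
\end{proof}

\section{Unannounced Reset Problem}

Let $\Gamma=(Z,S^1,S^2,A^1,A^2,q,z_0,c)$ be an arbitrary finite risk-neutral game with signals. It has hidden states $Z$, observations $S^i$, actions $A^i$, a kernel $q(z',s^1,s^2|z,a^1,a^2)$, a known initial state $z_0$ and a reward $c:Z\times A^1\times A^2\to[0,1]$. No ergodicity is assumed. Let $w_\gamma$ be its value for the reward $(1-\gamma)\sum_n\gamma^nc_n$. We shall use the following result.

\smallskip\noindent\textbf{Ziliotto's example} \cite{Z16}. \emph{There is such a game $\Gamma$ for which $w_\gamma$ has no limit as $\gamma\uparrow1$.}\smallskip

In the \emph{lazy version} of $\Gamma$, a fair coin is tossed at each stage after the reward has been paid. It makes the stage either \emph{active}, in which case the transition follows $q$, or \emph{idle}, in which case the state stays put and the players are told only that the stage was idle.

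\begin{lemma}\label{lazy}
Let $\gamma=\beta/(2-\beta)$. Suppose that in the lazy version player 2 draws a pure policy from an optimal policy of the $\gamma$-discounted game $\Gamma$, and runs it on the history of the active stages. Then, whatever player 1 does, $\E(1-\beta)\sum_n\beta^nc_n\le w_\gamma$.
\end{lemma}

\begin{proof}
The left side is the expected reward of the last stage when the game is stopped after each stage with probability $1-\beta$. The stages are then independently last, active or idle, with probabilities $1-\beta$, $\beta/2$ and $\beta/2$. A stage which is not idle is last with probability $1-\gamma$, independently of the lengths of all idle runs. Conditionally on these lengths, the stages which are not idle form a play of $\Gamma$, stopped with probability $1-\gamma$ after each stage, in which player 2 plays optimally.
\end{proof}

\begin{theorem}\label{exact}
For every $\Gamma$ as above there is a finite game with $d=\infty$ and $\Theta$ a singleton such that the following hold.
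\begin{itemize}
\item[(a)] Assumption \ref{doeblin} holds with $\eta=1/288$, with $\nu$ uniform on $Y$ and with $R$ a fixed point mass. In particular, every transition of the hidden state has positive probability under every pair of actions.
\item[(b)] For $U(s)=s$ and every $\beta\in[1/2,1)$,
\[
V_\beta(\Phi_U)=w_{\beta/(2-\beta)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The game.} Identify $Z$ with a cyclic group and put $\eps=1/12$. A \emph{register} is a triple
\[
(k,e,\chi)\in Z\times\{-1,0,1\}\times\{-1,1\},
\]
consisting of a share, a secret and a mask. The hidden state is a pair of registers $(k^i,e^i,\chi^i)$, $i=1,2$. Initially they are $(z_0,0,1)$ and $(0,0,1)$. An action of player $i$ is
\[
(a^i,\hat k^i,\hat e^i,g^i)\in A^i\times Z\times\{-1,1\}\times\{-1,0,1\}.
\]
It consists of an action of $\Gamma$, a reported share, a reported secret and a guess of the opponent's secret. The reward is
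\begin{equation}\label{reward}
c(\hat k^1+\hat k^2,a^1,a^2)+4\,(g^1e^2-g^2e^1).
\end{equation}
Register $i$ \emph{raises an alarm} if $\hat k^i\ne k^i$ or $\hat e^i=-e^i$. The transition has two steps.
\begin{itemize}
\item[(T1)] A fair coin makes the stage active or idle. If it is active, draw $(z',s^1,s^2)$ from $q(\cdot|\hat k^1+\hat k^2,a^1,a^2)$, draw $l^1$ uniformly from $Z$, put $l^2=z'-l^1$, and tell $(s^i,l^i)$ to player $i$. If it is idle, put $l^i=\hat k^i$ and tell both players ``idle''.
\item[(T2)] Independently for $i=1,2$, register $i$ is \emph{scrambled} with probability $\eps$. In that case its new content is uniformly distributed, and the opponent of player $i$ receives the message ``scrambled''. Otherwise its new content is $(l^i,\hat e^i,1)$, and the opponent receives the message $\chi^i\hat e^i$ if register $i$ raised an alarm, and $0$ if it did not.
\end{itemize}
Nothing else is observed. Call a transition a reset if the stage is idle and both registers are scrambled. This has probability $\eps^2/2=1/288$. The new state is then uniform and both players observe (``idle'', ``scrambled''). This proves (a).

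\emph{A policy for player 2.} The \emph{current share} of player $i$ is the value $l^i$ produced in the previous stage, or his initial share at stage $0$. He always knows it. Let player 2 draw $\hat e^2\in\{-1,1\}$ uniformly, once and for all. At every stage he reports $\hat e^2$ and his current share, and he chooses $a^2$ as in Lemma \ref{lazy}.

Let $D_n=1$ if register 1 is scrambled in the transition to time $n$, and $D_n=0$ otherwise, with $D_0=0$. Player 2 knows $D_n$ at time $n$. Call the message that he receives after stage $n$ \emph{trusted} if it equals $\pm1$ and $D_n=0$. His guess $g^2$ is the latest trusted message, or $0$ if there has been none.

Fix a policy of player 1. We record two facts.
\begin{itemize}
\item[(F1)] \emph{The messages received by player 1 are pure noise.} Indeed, register 2 can raise an alarm only when it has just been scrambled. The triple $(k^2-\hat k^2,e^2\hat e^2,\chi^2\hat e^2)$, which determines the alarm and the sign sent, is then uniform and independent of the past. Hence the observations of player 1 are independent of $\hat e^2$. Since $e^2_n$ is $0$, or $\hat e^2$, or a fresh centred variable, we get $\E[g^1_ne^2_n]=0$. Moreover, the shares $l^1$ drawn in (T1) are independent of the simulated states. So if player 1 always reports his current share, the first term of \eqref{reward} is the reward of a play of the lazy version of $\Gamma$.
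\item[(F2)] \emph{Register 1 influences only the messages to player 2, his guesses and the rewards.} In particular, $(D_n)$ is independent of the $\sigma$-field $\mathcal H$ generated by all the actions and observations of player 1.
\end{itemize}

\emph{The cost of a deviation.} Say that player 1 \emph{deviates} at stage $n$ if $\hat k^1_n$ is not his current share, or if $n\ge1$ and $\hat e^1_n\ne\hat e^1_{n-1}$. This event belongs to $\mathcal H$. Player 2 receives a trusted message after stage $n$ if and only if player 1 deviates at stage $n$ and $D_n=D_{n+1}=0$. The message is then $\hat e^1_n$.

Let $\tau\le\infty$ be the stage of the first deviation. For $n\le\tau$ we have $g^2_n=0$. For $n>\tau$, let $L$ be the last stage before $n$ at which player 1 deviates. If $D_L=D_{L+1}=D_n=0$, then
\[
g^2_n=\hat e^1_L=\hat e^1_{n-1}=e^1_n .
\]
By (F2) this event has conditional probability at least $1-3\eps$ given $\mathcal H$. Therefore
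\[
\E[g^2_ne^1_n\,|\,\mathcal H]\ge(1-6\eps)1_{\{n>\tau\}}=\tfrac12\,1_{\{n>\tau\}} .
\]
Write $c_n\in[0,1]$ for the first term of \eqref{reward} at stage $n$. For $\beta\ge1/2$ the expected payoff is at most
\[
\E\Big[(1-\beta)\sum_{n<\tau}\beta^nc_n+\beta^\tau-2\beta^{\tau+1}\Big]\le\E\Big[(1-\beta)\sum_{n<\tau}\beta^nc_n\Big].
\]
Modify the policy of player 1 from stage $\tau$ on so that he never deviates. The play before $\tau$ is unchanged and $c\ge0$. By (F1) and Lemma \ref{lazy}, the last expectation is at most $w_{\beta/(2-\beta)}$.

Exchanging the players and replacing $c$ by $1-c$ gives the opposite inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Apply Theorem \ref{exact} to Ziliotto's example, and then Lemma \ref{cone}(a).
\end{proof}

\section{Delayed Announcement Problem}

When $d<\infty$, a player can start afresh, find out later whether he did so at a reset, and try again if he did not. Let $v_\beta(\Phi)$ be the value of the game with initial law $\nu$ in place of $Q_0$. To \emph{start a fresh copy} of a policy at time $n$ means to apply it to the observations $X^i_k$ and the announced variables $\xi_k$ with $k>n$, as if $n$ were time $0$. Conditionally on $\xi_n=1$, the state $Y_n$ has law $\nu$ and is independent of all that either player knows. On this event the copy has the same guarantee as in the game with initial law $\nu$.

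\begin{lemma}\label{initial}
If $d<\infty$ and $\Phi$ is continuous, then $V_\beta(\Phi)-v_\beta(\Phi)\to0$ as $\beta\uparrow1$.
\end{lemma}

\begin{proof}
Take an optimal policy of player 2 for the initial law $\nu$. If $d\ge1$, let him start fresh copies of it at times $1,1+d,1+2d,\dots$, until he learns that the current copy was started at a reset. He then keeps that copy forever. If $d=0$, he starts a copy at the first reset. The starting time $\tau$ of the retained copy has a finite mean which does not depend on $\beta$. The discounted frequency $\Lambda'$ of the play from time $\tau$ on satisfies $\E\Phi(\Lambda')\le v_\beta(\Phi)$ and $|\Lambda_\beta-\Lambda'|\le2(1-\beta)\tau$. Hence $V_\beta(\Phi)\le v_\beta(\Phi)+\omega(2(1-\beta)\E\tau)$. The same argument applies to player 1.
\end{proof}

\noindent\textbf{Convex or concave utility function:} In this case one of the players can restart repeatedly at almost no loss.

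\begin{theorem}\label{convex}
Let Assumption \ref{doeblin} hold and let $1\le d<\infty$. If $\Phi$ is continuous and either convex or concave, then $V_\beta(\Phi)$ converges as $\beta\uparrow1$.
\end{theorem}

\begin{proof}
By symmetry we may take $\Phi$ convex. Fix $\gamma\in(0,1)$, and let $\sigma$ be optimal for player 2 in the $\gamma$-discounted game with initial law $\nu$. By Jensen's inequality, in that game $\E^{\pi\sigma}\Lambda_\gamma$ belongs, for every $\pi$, to the closed convex set
\[
\mathcal K=\{f\in\Delta:\Phi(f)\le v_\gamma(\Phi)\}.
\]

In the $\beta$-discounted game, let player 2 privately draw independent variables $T_0,T_1,\dots$ with $\mathbb P(T_j>k)=\gamma^k$ for $k\ge0$. He starts fresh copies of $\sigma$ at the times
\[
n_0=1,\qquad n_{j+1}=n_j+L_j,\qquad L_j=d+\xi_{n_j}T_j .
\]
He can do so because he knows $\xi_{n_j}$ at time $n_j+d$. Fix a policy of player 1. Let $\mathcal F_j$ be generated by $T_0,\dots,T_{j-1}$ and by the play up to, but excluding, the transition to time $n_j$. The $L_j$ are identically distributed with mean $\E L=d+\eta/(1-\gamma)$, and $L_j$ is independent of $\mathcal F_j$.

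Let $m_j$ be the conditional mean, given $\mathcal F_j$ and $\xi_{n_j}=1$, of the $\gamma$-discounted frequency which would result from time $n_j$ on if the $j$th copy were never abandoned. Then $m_j\in\mathcal K$. Since $T_j$ does not affect the play while the copy is in use,
\[
\E\Big[\sum_{k<T_j}(\mathbf e_{n_j+k}-m_j)\,\Big|\,\mathcal F_j,\ \xi_{n_j}=1\Big]=0 .
\]
Put $Z_j=\sum_{k<L_j}\beta^k(\mathbf e_{n_j+k}-m_j)$. Accounting for the $d$ remaining stages and using $1-\beta^k\le k(1-\beta)$, we obtain
\begin{equation}\label{drift}
|Z_j|\le2L_j,\qquad \big|\E[Z_j|\mathcal F_j]\big|\le2d+(1-\beta)\E L^2 .
\end{equation}

The convex combination $\bar m=\beta^{-1}\sum_j(\beta^{n_j}-\beta^{n_{j+1}})m_j$ lies in $\mathcal K$, and
\[
\Lambda_\beta-\bar m=(1-\beta)(\mathbf e_0-\bar m)+(1-\beta)\sum_j\beta^{n_j}Z_j .
\]
The martingale part $(1-\beta)\sum_j\beta^{n_j}(Z_j-\E[Z_j|\mathcal F_j])$ has second moment at most $4(1-\beta)\E L^2$. Also
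\[
(1-\beta)\sum_j\E\beta^{n_j}=\frac{\beta(1-\beta)}{1-\E\beta^{L}}\longrightarrow\frac1{\E L}\le\frac{1-\gamma}{\eta}\qquad(\beta\uparrow1).
\]
Together with \eqref{drift} this gives $\E|\Lambda_\beta-\bar m|\le2d(1-\gamma)/\eta+o(1)$, uniformly in the policy of player 1. Thus
\[
\limsup_{\beta\uparrow1}V_\beta(\Phi)\le v_\gamma(\Phi)+\omega\big(2d(1-\gamma)/\eta\big).
\]
Take the lower limit as $\gamma\uparrow1$ and apply Lemma \ref{initial}.
\end{proof}

\noindent\textbf{Other utility functions:} Fact (F2) fails once resets are announced, since a player can change his secret until he learns that a change went unnoticed. We prevent him from profiting from this by letting the accumulated reward bind him to his original secret.

\begin{theorem}\label{quadratic}
Let $\Gamma$ be as in Section 3 and let $\eps\in(0,1)$. There are a finite game satisfying Assumption \ref{doeblin}, with $\nu$ uniform and $R$ a fixed point mass, and a quadratic polynomial $\Phi$, such that for every $d\ge1$ and every $\beta\in[1/2,1)$,
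\[
\big|V_\beta(\Phi)-w_{\beta/(2-\beta)}\big|\le9\eps+3(1-\beta).
\]
\end{theorem}

\begin{proof}
\emph{The game.} Take the game of Theorem \ref{exact}, with the present $\eps$ as scrambling probability, and make three changes.
\begin{itemize}
\item[(i)] The message sent on an alarm is $\chi^ie^i$, the masked \emph{stored} secret, in place of $\chi^i\hat e^i$.
\item[(ii)] Each action has a further coordinate $\hat u^i\in\{0,1\}$, and player $i$ \emph{waits} if $\hat u^i=0$. In an active stage in which some player waits, (T1) uses $(z',s^1,s^2)=(z_0,\text{wait},\text{wait})$ instead of a draw from $q$.
\item[(iii)] Each register has a further coordinate $u^i\in\{0,1\}$, initially $0$, whose new value is $\hat u^i$ unless the register is scrambled. An alarm is also raised if $\hat u^i<u^i$.
\end{itemize}
Resets are defined as before, so Assumption \ref{doeblin} holds with $\eta=\eps^2/2$. Let $c_n$ be $c(\hat k^1_n+\hat k^2_n,a^1_n,a^2_n)$ if nobody waits at stage $n$. Let it be $0$ if only player 1 waits, $1$ if only player 2 waits, and $1/2$ if both wait. The quantities
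\[
I_0=(1-\beta)\sum_n\beta^n\big(c_n+2g^1_n\hat e^2_n-2g^2_n\hat e^1_n\big),\qquad
I_i=(1-\beta)\sum_n\beta^n\hat e^i_n\quad(i=1,2)
\]
are fixed linear functions of $\Lambda_\beta$. Define $\Phi$ by
\[
\Phi(\Lambda_\beta)=I_0+\frac4\eps\,(I_1^2-I_2^2).
\]

\emph{A policy for player 2.} Let $n_1=\min\{n:1-\beta^n\ge\eps\}$, and let $n_2-1$ be the first active stage $\ge n_1$. Player 2 waits exactly at the stages $n<n_2$. He reports his share and a fixed uniform secret as before. He chooses $a^2$ as in Lemma \ref{lazy}, treating stages with the signal ``wait'' as idle. He also draws privately $T\in\{0,\dots,n_1-1\}$, with $\mathbb P(T=n)$ proportional to $\beta^n$. His guess is $0$ until he receives a trusted message after a stage $n>T$. From then on it equals the first such message.

Fix a policy of player 1. Fact (F1) remains valid, because the announcements and the waiting times of player 2 depend only on the coins in (T1) and (T2). Thus $\E[g^1_n\hat e^2_n]=0$, and $I_2^2=1$.

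\emph{The cost of a deviation.} We now also say that player 1 deviates at stage $n\ge1$ if $\hat u^1_n<\hat u^1_{n-1}$. Let $\tau\le\infty$ be his first deviation at a stage $>T$. Since $d\ge1$, the event $\{\tau=n\}$ is independent of $(D_n,D_{n+1})$. Hence the event that $\tau<\infty$ and $D_\tau+D_{\tau+1}>0$ has probability at most $2\eps$. Outside this event,
\begin{equation}\label{guess}
g^2_n=0\ \text{ for }n\le\tau,\qquad g^2_n=\hat e^1_{\tau-1}=\hat e^1_T\ \text{ for }n>\tau .
\end{equation}

Let $\varsigma$ be the sign of $I_1$, with $\varsigma=1$ if $I_1=0$. The total weight of the stages at which $\hat e^1_n\ne\varsigma$ is $m=(1-|I_1|)/2$, and $1-I_1^2\ge2m$. The variable $T$ affects only the guesses of player 2, so it is independent of the sequence $(\hat e^1_n)$. As the stages before $n_1$ have weight at least $\eps$, we get $\mathbb P(\hat e^1_T\ne\varsigma)\le\E m/\eps$.

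Put $G=(1-\beta)\sum_n\beta^ng^2_n\hat e^1_n$. If \eqref{guess} holds and $\hat e^1_T=\varsigma$, then $G\ge\beta^{\tau+1}-2m$. In all cases $G\ge\beta^{\tau+1}-2$. Therefore
\[
\E G\ge\E\beta^{\tau+1}-2\E m-2\Big(2\eps+\frac{\E m}{\eps}\Big)\ge\E\beta^{\tau+1}-4\eps-\frac{4\,\E m}{\eps}.
\]
Using $\beta^\tau\le2\beta^{\tau+1}$, we conclude that
\[
\E\Phi(\Lambda_\beta)\le\E\Big[(1-\beta)\sum_n\beta^nc_n\Big]-2\E G-\frac{8\,\E m}{\eps}
\le\E\Big[(1-\beta)\sum_{n<\tau}\beta^nc_n\Big]+8\eps .
\]

\emph{The play without deviations.} Let $\tau'\ge\tau$ be the first deviation at a stage $\ge n_1$. Modify the policy of player 1 from stage $\tau'$ on so that he no longer deviates. Since $c_n\ge0$, the last expectation is at most $\E(1-\beta)\sum_n\beta^nc_n$ under the modified policy.

Under that policy the shares add up to $z_0$ at time $n_2$. Player 1 may go on waiting for some time, with reward $0$ and with the simulated state remaining $z_0$. Once he stops waiting he never waits again, and the lazy version of $\Gamma$ is played from $z_0$. By Lemma \ref{lazy} and $w_\gamma\ge0$, the expectation is at most
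\[
\E(1-\beta^{n_2})+w_{\beta/(2-\beta)}\le\eps+3(1-\beta)+w_{\beta/(2-\beta)},
\]
where we used $1-\beta^{n_1-1}<\eps$ and $\E(n_2-n_1)=2$. This proves the upper bound. Exchanging the players and replacing $(c,\Phi)$ by $(1-c,1-\Phi)$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
If $U$ is convex or concave, so is $\Phi_U$, and Theorem \ref{convex} applies. Otherwise apply Theorem \ref{quadratic} to Ziliotto's example, with $18\eps<\limsup w_\gamma-\liminf w_\gamma$. Then $V_\beta(\Phi)$ has no limit, and Lemma \ref{cone}(b) applies.
\end{proof}

\section{Immediate Announcement Problem}

The following theorem contains Theorem \ref{main}(c).

\begin{theorem}\label{immediate}
Let Assumption \ref{doeblin} hold and let $d=0$. Then $V_\beta(\Phi)$ converges as $\beta\uparrow1$ for every continuous $\Phi$.
\end{theorem}

We shall place the limit points of $V_\beta(\Phi)$ between the values of two finite games, and then show that these two values are close. The proof combines flags, as used in games with partial monitoring \cite{Per}, the non-revealing strategies of \cite{MZ,MSZ}, and the extremal shift argument of \cite{Bla,KS}, see also \cite{Vie}. By Lemma \ref{initial} we may assume that $Q_0=\nu$.

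The resets cut the play into \emph{cycles} $c=0,1,\dots$, whose lengths are independent and geometric with mean $1/\eta$. A player's \emph{record} of a cycle is the list of his actions in it and of the observations which follow them. A \emph{cycle rule} assigns an action to each finite string of observations. Let $\mathcal X$ and $\mathcal Y$ be the compact convex sets of probability measures on the cycle rules of players 1 and 2. Let $x^\circ\in\mathcal X$ and $y^\circ\in\mathcal Y$ choose all actions independently and uniformly. From now on $x$ and $y$ denote elements of $\mathcal X$ and $\mathcal Y$.

Let $\mathbf N_c$ be the sum of the vectors $\mathbf e_n$ over cycle $c$, and put
\[
G(x,y)=\eta\,\E^{xy}\mathbf N_0\in\Delta .
\]
Let $\varphi(x)$ be the law of the record of player 2 under $(x,y^\circ)$, and $\psi(y)$ the law of the record of player 1 under $(x^\circ,y)$. We call these the \emph{flags} of $x$ and $y$, and regard them as elements of $\ell^2$. Truncating the cycle shows that $G$ is continuous and affine in each variable, and that $\varphi$ and $\psi$ are continuous and affine.

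If player 2 uses a pure cycle rule against $x$, a record $\mathsf r$ with $n$ actions has probability $|B|^n\varphi(x)(\mathsf r)$ if it agrees with the rule, and $0$ otherwise. Thus \emph{the law of a player's record depends on the opponent's choice only through its flag.} Fix $\eps\in(0,1)$.

\begin{lemma}\label{net}
There are finite sets $I\subset\mathcal X$ and $J\subset\mathcal Y$, a number $\delta>0$, and maps $r_1:\ell^2\to\varphi(I)$ and $r_2:\ell^2\to\psi(J)$, with the following property. If $\|\varphi(x)-h\|\le\delta$, then some $i\in I$ satisfies
\[
\varphi(i)=r_1(h)\quad\text{and}\quad\max_y|G(x,y)-G(i,y)|\le\eps .
\]
The symmetric statement holds for $\psi$, $J$ and $r_2$.
\end{lemma}

\begin{proof}
Put $\rho(x,x')=\max_y|G(x,y)-G(x',y)|$. For each flag $r\in\varphi(\mathcal X)$ choose a finite set $I_r\subset\varphi^{-1}(r)$ such that $\rho(x,I_r)<\eps$ on the compact set $\varphi^{-1}(r)$. The complement $O_r$ of the compact set $\varphi(\{x:\rho(x,I_r)\ge\eps\})$ is an open neighbourhood of $r$. Finitely many of the $O_r$ cover $\varphi(\mathcal X)$. Let $I$ be the union of the corresponding sets $I_r$. By Lebesgue's covering lemma there is $\delta>0$ such that, for each $h$, the flags within distance $\delta$ of $h$ all lie in one of these $O_r$. Let $r_1(h)$ be its index. Do the same for player 2 and take the smaller $\delta$.
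\end{proof}

Consider two finite games $\mathcal G^-_N$ and $\mathcal G^+_N$ with $N$ rounds. In round $m$ the players choose $i_m\in I$ and $j_m\in J$, and the flag of each choice is announced as soon as the choice is made. In each round player 1 moves first in $\mathcal G^-_N$, and player 2 moves first in $\mathcal G^+_N$. The payoff is $\Phi\big(\frac1N\sum_mG(i_m,j_m)\big)$. Denote the values by $W^-_N$ and $W^+_N$.

\begin{lemma}\label{blocks}
For every $N$,
\[
W_N^--\omega(3\eps)\le\liminf_{\beta\uparrow1}V_\beta(\Phi)\le\limsup_{\beta\uparrow1}V_\beta(\Phi)\le W_N^++\omega(3\eps).
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first inequality. All limits below are as $\beta\uparrow1$ and are uniform in the policies.

We first move the discounting from stages to cycles. Let $\gamma=\beta^{1/\eta}$, $u_c=(1-\gamma)\gamma^c$ and $M_n=\xi_1+\dots+\xi_n$. Stage $n$ belongs to cycle $M_n$, so
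\[
\Big|\Lambda_\beta-\eta\sum_cu_c\mathbf N_c\Big|\le\sum_n\big|(1-\beta)\beta^n-\eta u_{M_n}\big| .
\]
Both $\sum_n(1-\beta)\beta^n$ and $\E\sum_n\eta u_{M_n}$ equal $1$. With $\kappa=\eta(1-\gamma)/(1-\beta)\le1$, the mean of the right side is therefore
\[
2\sum_n(1-\beta)\beta^n\,\E\big(1-\kappa\beta^{M_n/\eta-n}\big)^+
\le2(1-\kappa)+2\log\frac1\beta\sum_n(1-\beta)\beta^n\sqrt{\frac n\eta},
\]
which tends to $0$. Since $\max_cu_c\to0$, we can choose consecutive finite blocks $\mathcal B_1,\dots,\mathcal B_N$ of cycles, beginning with cycle $0$, whose weights $u(\mathcal B_m)=\sum_{c\in\mathcal B_m}u_c$ tend to $1/N$.

Player 1 uses an optimal behaviour strategy of $\mathcal G^-_N$ to draw $i_m$ at the start of block $m$. In each cycle of this block, independently, he \emph{explores} by using $x^\circ$ with probability $\eps$, and he uses $i_m$ otherwise. At the end of the block he computes
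\[
h_m=\frac1{\eps\,u(\mathcal B_m)}\sum_{c\in\mathcal B_m}u_c\,1_{\{\text{he explores in }c\}}\,\delta_{\mathsf r_c}\in\ell^2,
\]
where $\delta_{\mathsf r_c}$ is the point mass at his record of cycle $c$. He treats $r_2(h_m)$ as the announced flag of the opponent. After block $N$ he plays arbitrarily.

Fix a pure policy of player 2, and let $y_c\in\mathcal Y$ be the point mass at the rule which it uses in cycle $c$. This is a function of his earlier records. Put $\bar y_m=u(\mathcal B_m)^{-1}\sum_{c\in\mathcal B_m}u_cy_c$. Among the elements of $J$ with flag $r_2(h_m)$, let $j_m$ minimize $\max_x|G(x,j)-G(x,\bar y_m)|$.

We claim that $(i_m,j_m)_{m\le N}$ has the law of a play of $\mathcal G_N^-$ in which player 1 uses his optimal strategy. For each cycle consider the following data: the record of player 2, whether player 1 explores, and, if he does, the record of player 1. Given the past, the law of these data depends on $i_m$ only through $\varphi(i_m)$. So player 2 in $\mathcal G_N^-$ can generate them privately after hearing $\varphi(i_m)$. They determine $\bar y_m$, $h_m$ and $j_m$, and $\psi(j_m)=r_2(h_m)$. This proves the claim, and hence
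\[
\E\,\Phi\Big(\frac1N\sum_mG(i_m,j_m)\Big)\ge W_N^- .
\]

Put $x_m=(1-\eps)i_m+\eps x^\circ$. The vectors
\[
\frac{\eta}{u(\mathcal B_m)}\sum_{c\in\mathcal B_m}u_c\mathbf N_c-G(x_m,\bar y_m)\qquad\text{and}\qquad h_m-\psi(\bar y_m)
\]
are weighted averages of martingale differences with bounded second moments, and the largest weight tends to $0$. So they tend to $0$ in mean square. By Lemma \ref{net}, $|G(i_m,\bar y_m)-G(i_m,j_m)|\le\eps$ with probability tending to $1$. Also $|G(x_m,\bar y_m)-G(i_m,\bar y_m)|\le2\eps$. Thus $\E\big|\Lambda_\beta-\frac1N\sum_mG(i_m,j_m)\big|\le3\eps+o(1)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{gap}
$\limsup_{N\to\infty}(W_N^+-W_N^-)\le\omega(3\sqrt\eps)$.
\end{lemma}

\begin{proof}
\emph{A coupling.} Let $\pi$ be an optimal behaviour strategy of player 1 in $\mathcal G^+_N$, and $\sigma$ one of player 2 in $\mathcal G^-_N$. We construct $i_m,i^*_m\in I$ and $j_m,j^*_m\in J$ by induction on $m$. Write $s=(i_1,\dots,i_{m-1})$ and $t=(j_1,\dots,j_{m-1})$, and let $H_{m-1}$ be the list of their flags.

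We shall choose $i^*_m$ as a function of $(H_{m-1},s)$ and $j^*_m$ as a function of $(H_{m-1},t)$, in such a way that their flags are functions of $H_{m-1}$ alone. Then $i_m$ and $j_m$ are drawn independently. The first is drawn by $\pi$, given the own moves $s$ and the flags of $j^*_1,\dots,j^*_m$. The second is drawn by $\sigma$, given $t$ and the flags of $i^*_1,\dots,i^*_m$.

For fixed $H_{m-1}$, the probability of $(s,t)$ is a function of $s$ times a function of $t$. So $s$ and $t$ are conditionally independent given $H_{m-1}$. Moreover, $(i_m,j^*_m)_m$ is a play of $\mathcal G_N^+$ under $\pi$, because player 2 can generate the $j_m$ privately. Likewise $(i^*_m,j_m)_m$ is a play of $\mathcal G^-_N$ under $\sigma$. Therefore
\begin{equation}\label{couple}
W_N^+-W_N^-\le\omega(\E|E_N|),\quad\text{where}\quad E_m=\frac1N\sum_{l\le m}\big(G(i_l,j^*_l)-G(i^*_l,j_l)\big).
\end{equation}

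\emph{Choice of $i^*_m$ and $j^*_m$.} Fix a value of $H_{m-1}$. The vector $E_{m-1}$ is a function of $(s,t)$ of norm at most $2$. The maps $s\mapsto x(s)\in\mathcal X$ with constant flag form a compact convex set, and so do the maps $t\mapsto y(t)\in\mathcal Y$ with constant flag. By \cite{Fan}, the function
\[
\Psi(x,y)=\E\big[E_{m-1}\cdot G(x(s),y(t))\,\big|\,H_{m-1}\big]
\]
has a saddle point on these sets. Call its value $\alpha_m$. By Lemma \ref{net} we can round the two components of the saddle point to maps $i^*_m(s)\in I$ and $j^*_m(t)\in J$ which again have constant flags. For all maps $x$ and $y$ with constant flags,
\begin{equation}\label{saddle}
\Psi(x,j^*_m)\le\alpha_m+2\eps,\qquad\Psi(i^*_m,y)\ge\alpha_m-2\eps .
\end{equation}

\emph{The gain from revealing.} The flag $R_m=\varphi(i_m)$ may depend on $s$, so \eqref{saddle} does not apply directly to $i_m$. For $i\in I$ and $r\in\varphi(I)$ put
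\[
f(s,i)=\E\big[E_{m-1}\cdot G(i,j^*_m)\,\big|\,H_{m-1},s\big],\qquad
\bar f(s,r)=\max_{i:\varphi(i)=r}f(s,i),
\]
where the dependence on $m$ and $H_{m-1}$ is suppressed. Let $R'_m$ have the same conditional law as $R_m$ given $H_{m-1}$, and be conditionally independent of $s$. By \eqref{saddle}, $\E\bar f(s,R_m')\le\E\alpha_m+2\eps$. Hence
\begin{equation}\label{gain}
\E\big[E_{m-1}\cdot G(i_m,j^*_m)\big]\le\E\alpha_m+2\eps+\lambda_m,
\end{equation}
where $\lambda_m=|\E\bar f(s,R_m)-\E\bar f(s,R'_m)|$. We claim that $\frac1N\sum_m\lambda_m\to0$ as $N\to\infty$.

Put $\zeta_l=(i_l,i^*_l)$. By the conditional independence of $s$ and $t$,
\[
f(s,i)=\frac1N\sum_{l=1}^Nb_l(\zeta_l,i),
\]
where the functions $b_l$ depend only on $m$ and $H_{m-1}$, are bounded by $2$, and vanish for $l\ge m$. We now use Maurey's sampling argument \cite{Pis}. Draw $l_1,\dots,l_k$ uniformly from $\{1,\dots,N\}$, independently of each other and of everything else. Let $f^{(k)}(s,i)=\frac1k\sum_{a\le k}b_{l_a}(\zeta_{l_a},i)$, and define $\bar f^{(k)}$ from $f^{(k)}$ as before. For each $s$, the mean of $\max_i|f-f^{(k)}|$ is at most $2|I|/\sqrt k$.

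For fixed indices, $\bar f^{(k)}$ is bounded by $2$ and depends on $s$ only through some coordinates of $\zeta=(\zeta_{l_1},\dots,\zeta_{l_k})$. Also $R_m$ is a function of $H_m$. Writing $\mathbb I$ for conditional mutual information, Pinsker's inequality gives
\[
\big|\E\bar f^{(k)}(s,R_m)-\E\bar f^{(k)}(s,R_m')\big|\le2\sqrt{2\,\mathbb I(\zeta;H_m|H_{m-1})}.
\]
The vector $\zeta$ is the same for all $m$, so the chain rule gives
\[
\sum_m\mathbb I(\zeta;H_m|H_{m-1})\le2k\log|I| .
\]
Applying the Cauchy--Schwarz inequality and averaging over the indices, we get
\[
\frac1N\sum_m\lambda_m\le\frac{4|I|}{\sqrt k}+4\sqrt{\frac{k\log|I|}N}.
\]
The choice $k=\lceil\sqrt N\rceil$ proves the claim.

\emph{Conclusion.} In the same way, $\E[E_{m-1}\cdot G(i^*_m,j_m)]\ge\E\alpha_m-2\eps-\lambda'_m$, with $\frac1N\sum_m\lambda_m'\to0$. Combining this with \eqref{gain} gives
\[
\E|E_m|^2\le\E|E_{m-1}|^2+\frac2N\,(4\eps+\lambda_m+\lambda'_m)+\frac4{N^2}.
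\]
Summing over $m$ yields $\E|E_N|^2\le8\eps+o(1)$, and \eqref{couple} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{immediate}]
By Lemmas \ref{blocks} and \ref{gap}, the upper and lower limits of $V_\beta(\Phi)$ differ by at most $2\omega(3\eps)+\omega(3\sqrt\eps)$. Let $\eps\downarrow0$.
\end{proof}

We close with some consequences and limitations.

\begin{remark}
(1) A uniform value, when it exists, is the limit of the discounted values. So Theorem \ref{exact}, applied to Ziliotto's example, gives a finite irreducible risk-neutral game with private observations which has no uniform value.

(2) The exponential utilities $U(s)=\frac1\lambda e^{\lambda s}$, $\lambda\ne0$, are convex or concave. For them, under Assumption \ref{doeblin}, the limit exists whenever $d<\infty$. It can fail to exist when $d=\infty$, even without the parameter $\theta$.

(3) For $d=\infty$ and linear utility, no algorithm approximates the limit value of rational games satisfying Assumption \ref{doeblin} to within $1/3$, even when the limit is known to exist. Indeed, by \cite{MHC} it is undecidable whether the supremum of the acceptance probabilities of a probabilistic automaton is at least $9/10$ or at most $1/10$, given that one of the two holds. Let a blind player 1 feed letters to the automaton and stop when he wishes. He receives $1$ at all later stages if he stops in an accepting state, and all other rewards are $0$. Then $w_\gamma$ tends to this supremum, and the construction in Theorem \ref{exact} is effective. This contrasts with the approximation result of \cite{CLSZ} for public observations.

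(4) The negative half of Theorem \ref{main}(b) uses the parameter $\theta$. In both of our constructions some observations have probability zero under some states and actions. We do not settle the case in which every entry $Q(y',x^1,x^2|y,a,b)$ is positive and resets are not announced.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BR14} N. B\"auerle and U. Rieder, More risk-sensitive Markov decision processes, \emph{Math. Oper. Res.} 39 (2014), 105--120.

\bibitem{BR17} N. B\"auerle and U. Rieder, Partially observable risk-sensitive Markov decision processes, \emph{Math. Oper. Res.} 42 (2017), 1180--1196.

\bibitem{BK} T. Bewley and E. Kohlberg, The asymptotic theory of stochastic games, \emph{Math. Oper. Res.} 1 (1976), 197--208.

\bibitem{BS} A. Bhabak and S. Saha, Partially observable discrete-time discounted Markov games with general utility, arXiv:2211.07888 (2022).

\bibitem{Bla} D. Blackwell, An analog of the minimax theorem for vector payoffs, \emph{Pacific J. Math.} 6 (1956), 1--8.

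\bibitem{CLSZ} K. Chatterjee, D. Lurie, R. Saona and B. Ziliotto, Approximating the uniform value in hidden stochastic games with Doeblin condition, arXiv:2602.06480 (2026).

\bibitem{Fan} K. Fan, Minimax theorems, \emph{Proc. Natl. Acad. Sci. USA} 39 (1953), 42--47.

\bibitem{GR} F. Gensbittel and J. Renault, The value of Markov chain games with incomplete information on both sides, \emph{Math. Oper. Res.} 40 (2015), 820--841.

\bibitem{Gil} D. Gillette, Stochastic games with zero stop probabilities, in \emph{Contributions to the Theory of Games III}, Princeton University Press, 1957, 179--187.

\bibitem{HK} A. J. Hoffman and R. M. Karp, On nonterminating stochastic games, \emph{Management Sci.} 12 (1966), 359--370.

\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.

\bibitem{MHC} O. Madani, S. Hanks and A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, \emph{Artificial Intelligence} 147 (2003), 5--34.

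\bibitem{MSZ} J.-F. Mertens, S. Sorin and S. Zamir, \emph{Repeated Games}, Cambridge University Press, 2015.

\bibitem{MZ} J.-F. Mertens and S. Zamir, The value of two-person zero-sum repeated games with lack of information on both sides, \emph{Internat. J. Game Theory} 1 (1971), 39--64.

\bibitem{Per} V. Perchet, Approachability of convex sets in games with partial monitoring, \emph{J. Optim. Theory Appl.} 149 (2011), 665--677.

\bibitem{PQ} V. Perchet and M. Quincampoix, A differential game on Wasserstein space. Application to weak approachability with partial monitoring, arXiv:1811.04575 (2018).

\bibitem{Pis} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, exp. 5, \'Ecole Polytechnique.

\bibitem{Saha} S. Saha, Zero-sum stochastic games with partial information and average payoff, \emph{J. Optim. Theory Appl.} 160 (2014), 344--354.

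\bibitem{Sha} A. Shamir, How to share a secret, \emph{Comm. ACM} 22 (1979), 612--613.

\bibitem{Vie} N. Vieille, Weak approachability, \emph{Math. Oper. Res.} 17 (1992), 781--791.

\bibitem{Z16} B. Ziliotto, Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$, \emph{Ann. Probab.} 44 (2016), 1107--1133.

\bibitem{Z21} B. Ziliotto, Mertens conjectures in absorbing games with incomplete information, arXiv:2106.09405 (2021).

\end{thebibliography}

\end{document}
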